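# A SHORT CONVERGENCE PROOF OF ITERATIVELY REWEIGHTED LEAST SQUARES FOR UNCONSTRAINED SMOOTHED $\ell_q$ MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem and error bounds of Lai, Xu, and Yin [*SIAM J. Numer. Anal.*, 51 (2013), pp. 927–957] for their reweighted least squares algorithm. Each step lowers the objective by at least an explicit positive definite form in the current gradient. Summing over the steps gives one inequality with three nonnegative terms, which yield boundedness, the error bounds, and criticality, respectively. The constants are explicit, and the same argument covers low-rank matrix recovery.

**Key words.** sparse vector recovery, low-rank matrix recovery, iteratively reweighted least squares, $\ell_q$ minimization, restricted isometry property

**AMS subject classifications.** 65K10, 90C26, 90C30

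## 1. Introduction

A basic task in compressed sensing is to find a sparse vector $\mathbf{x}^o\in\mathbb{R}^N$ from measurements $\mathbf{b}=A\mathbf{x}^o$. One approach is to solve

$$
\min_{\mathbf{x}\in\mathbb{R}^N}\ L(\mathbf{x},\epsilon):=\sum_{j=1}^N (x_j^2+\epsilon^2)^{q/2}+\frac{1}{2\lambda}\|A\mathbf{x}-\mathbf{b}\|_2^2, \tag{1.1}
$$

where $0<q\le1$, $\lambda>0$, and $\epsilon$ smooths the $\ell_q$ quasi-norm. Reweighted least squares methods were studied in [2, 3] for the constrained version of (1.1), and in [4] for (1.1) with fixed $\epsilon$. Lai, Xu, and Yin [5] combined the latter iteration with the adaptive choice of $\epsilon$ from [3]. Their main result [5, Theorem 2.2] describes the limit points of the iterates and bounds their distance from $\mathbf{x}^o$.

The proof in [5] starts from a scalar inequality with a quadratic remainder. Combined with the linear system and a uniform lower bound on the weights, this shows that consecutive iterates approach each other. Criticality then follows by taking limits along a subsequence and its shift. The two error bounds are derived separately.

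Other arguments are available for criticality. Lu, Lin, and Yan [6] work directly with concavity, and they also prove that the steps tend to zero. For a fixed objective, Lu [7, Theorem 3.1] and Razaviyayn, Hong, and Luo [10, Theorem 1] avoid estimating the steps. They introduce a majorizing function, compare its minimum with its value at an arbitrary test point, and pass to the limit. This shows that a limit point minimizes its own majorant, and the optimality condition for that problem gives criticality. These are the shortest earlier arguments that we know. As stated, these two theorems cover neither the adaptive choice of $\epsilon$ nor the error bounds.

**1.1. Contributions.** We prove all of [5, Theorem 2.2] from the tangent line inequality for $t^{q/2}$ and one completion of a square. The point is to write the guaranteed decrease as a function of the *current iterate alone*. For $\epsilon>0$ this function is continuous and vanishes exactly at critical points, so criticality of limit points is immediate. We need neither the weight bound, step estimate, and shifted subsequence of [5], nor the test points and limiting minimization problem of [7, 10]. A single use of the restricted isometry estimate gives both error bounds. The matrix results [5, Theorems 3.1 and 3.6] follow in the same way, without von Neumann's trace inequality or subspace projections.

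The tools are classical, and our contribution is the shorter deduction. Viewing reweighting as a preconditioned gradient step is familiar from the generalized Weiszfeld and half-quadratic methods [1, 8, 11]. The decrease in Lemma 2.3 below is the quantity in [5, (2.14)], expressed through the gradient instead of the step. Bounding the residual by the initial objective value and extracting a sparse limit follow [5] and [3]. For matrices we use Klein's inequality, which was applied to reweighted least squares in [9]; see also [6]. We include its proof, and no result from the references is assumed.

**1.2. Notation.** A vector is $s$-sparse if it has at most $s$ nonzero entries. We write $\|\mathbf{x}\|_q^q=\sum_j|x_j|^q$, and $r(\mathbf{x})_i$ for the $i$th largest of $|x_1|,\dots,|x_N|$. The Euclidean distance from $\mathbf{x}$ to the set of $s$-sparse vectors is $\sigma_s(\mathbf{x})_2$. It is attained by keeping $s$ entries of largest magnitude. Matrices carry the inner product $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and the associated norm $\|\cdot\|_F$. A limit point is the limit of a subsequence.

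**1.3. Organization.** Section 2 states the algorithm and proves the main theorem. Section 3 carries the proof over to matrices.

## 2. Unconstrained $\ell_q$ minimization for sparse vectors

For $\epsilon>0$, set

$$
W=\operatorname{Diag}\big[(x_j^2+\epsilon^2)^{q/2-1}\big]_{1\le j\le N},\qquad
H(\mathbf{x},\epsilon)=qW+\frac1\lambda A^\top A,\qquad
\mathbf{c}=\frac1\lambda A^\top\mathbf{b}.
$$

The gradient of $L$ with respect to $\mathbf{x}$ is

$$
\mathbf{g}(\mathbf{x},\epsilon)=H(\mathbf{x},\epsilon)\,\mathbf{x}-\mathbf{c}, \tag{2.1}
$$

and its zeros are the critical points of (1.1). On the region $\epsilon>0$, the matrix $H$ is symmetric positive definite, and $H$, $H^{-1}$, and $\mathbf{g}$ are continuous. In this notation, the method of [5] reads as follows.

---

**ALGORITHM 2.1** (IRucLq-v [5]).

**Input:** $A$, $\mathbf{b}$, an integer $1\le s<N$, and parameters $\lambda>0$, $q\in(0,1]$, $\alpha\in(0,1)$.

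Take $\epsilon_0=1$ and any $\mathbf{x}^{(0)}$ with $A\mathbf{x}^{(0)}=\mathbf{b}$.

**For** $k=0,1,2,\dots$, as long as $\epsilon_k>0$, set

$$
\mathbf{x}^{(k+1)}=H(\mathbf{x}^{(k)},\epsilon_k)^{-1}\mathbf{c},\qquad
\epsilon_{k+1}=\min\{\epsilon_k,\ \alpha\, r(\mathbf{x}^{(k+1)})_{s+1}\}.
$$

---

If some $\epsilon_k$ is zero, the algorithm stops, and we regard both sequences as constant from that index on. In all cases $\{\epsilon_k\}$ is nonincreasing and has a limit $\epsilon_*\ge0$.

**DEFINITION 2.1** (RIP). *The restricted isometry constant $\delta_t$ of $A$ is the least $\delta\ge0$ for which every $t$-sparse $\mathbf{x}$ satisfies*

$$
(1-\delta)\|\mathbf{x}\|_2^2\le\|A\mathbf{x}\|_2^2\le(1+\delta)\|\mathbf{x}\|_2^2 .
$$

**2.1. Convergence and error bounds for Algorithm 2.1.** The following is [5, Theorem 2.2] with explicit constants.

**THEOREM 2.2.** *Let $\mathbf{x}^o$ be $s$-sparse with $A\mathbf{x}^o=\mathbf{b}$, and let $\delta_{2s}<1$. Put*

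$$
M=N+\|\mathbf{x}^{(0)}\|_1,\qquad C=\sqrt{\frac{2M}{1-\delta_{2s}}}.
$$

*The sequence $\{\mathbf{x}^{(k)}\}$ of Algorithm 2.1 is bounded and hence has a limit point. Every iterate and every limit point $\mathbf{x}$ satisfies*

$$
\|\mathbf{x}-\mathbf{x}^o\|_2\le C\sqrt\lambda+(1+C)\,\sigma_s(\mathbf{x})_2. \tag{2.2}
$$

*Moreover:*

(i) *If $\epsilon_*>0$, every limit point is a critical point of (1.1) with $\epsilon=\epsilon_*$.*

(ii) *If $\epsilon_*=0$, some limit point $\mathbf{x}^*$ is $s$-sparse and satisfies $\|\mathbf{x}^*-\mathbf{x}^o\|_2\le C\sqrt\lambda$.*

*Remark 2.1.* Since $N$ is the length of $\mathbf{x}^{(0)}$, the constants depend only on $\delta_{2s}$ and $\mathbf{x}^{(0)}$. The dimension enters the constants derived in [5] as well. The dependence on $\|\mathbf{x}^o\|_q$ allowed there is not needed.

The proof uses one lemma.

**LEMMA 2.3.** *Let $\mathbf{x}\in\mathbb{R}^N$ and $\epsilon>0$. Write $H=H(\mathbf{x},\epsilon)$, $\mathbf{g}=\mathbf{g}(\mathbf{x},\epsilon)$, and $\mathbf{y}=H^{-1}\mathbf{c}$. Then*

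$$
L(\mathbf{y},\epsilon)+\tfrac12\,\mathbf{g}^\top H^{-1}\mathbf{g}\le L(\mathbf{x},\epsilon).
$$

*Proof.* The concave function $t^{q/2}$ lies below its tangent lines:

$$
u^{q/2}-v^{q/2}\le\frac q2\,v^{q/2-1}(u-v),\qquad u,v>0. \tag{2.3}
$$

Taking $u=y_j^2+\epsilon^2$ and $v=x_j^2+\epsilon^2$ and summing over $j$, we obtain

$$
\begin{aligned}
2L(\mathbf{y},\epsilon)-2L(\mathbf{x},\epsilon)
&\le q\,(\mathbf{y}^\top W\mathbf{y}-\mathbf{x}^\top W\mathbf{x})+\tfrac1\lambda\big(\|A\mathbf{y}-\mathbf{b}\|_2^2-\|A\mathbf{x}-\mathbf{b}\|_2^2\big)\\
&=\mathbf{y}^\top H\mathbf{y}-\mathbf{x}^\top H\mathbf{x}-2\mathbf{c}^\top(\mathbf{y}-\mathbf{x})\\
&=-(\mathbf{x}-\mathbf{y})^\top H(\mathbf{x}-\mathbf{y}),
\end{aligned} \tag{2.4}
$$

where the last line uses $\mathbf{c}=H\mathbf{y}$. Finally, $\mathbf{x}-\mathbf{y}=H^{-1}\mathbf{g}$ by (2.1). $\square$

*Proof of Theorem 2.2.* Let $H_i$ and $\mathbf{g}_i$ be the values of $H$ and $\mathbf{g}$ at $(\mathbf{x}^{(i)},\epsilon_i)$. Lowering $\epsilon$ does not increase $L$. Hence, after any $k$ steps of the algorithm, Lemma 2.3 gives

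$$
\|\mathbf{x}^{(k)}\|_q^q+\frac1{2\lambda}\|A\mathbf{x}^{(k)}-\mathbf{b}\|_2^2+\frac12\sum_{i<k}\mathbf{g}_i^\top H_i^{-1}\mathbf{g}_i\ \le\ L(\mathbf{x}^{(0)},1)\ \le\ M. \tag{2.5}
$$

The last inequality holds because $A\mathbf{x}^{(0)}=\mathbf{b}$ and $(t^2+1)^{q/2}\le1+|t|$. Each of the three terms on the left is nonnegative and therefore at most $M$.

The first term shows that the iterates are bounded.

The second term gives $\|A\mathbf{x}-\mathbf{b}\|_2\le\sqrt{2M\lambda}$ for every iterate or limit point $\mathbf{x}$. Let $\mathbf{z}$ be an $s$-sparse vector nearest to $\mathbf{x}$. Each column of $A$ has squared norm at most $1+\delta_{2s}<2$, so $\|A\|_F\le\sqrt{2M}$. Since $\mathbf{z}-\mathbf{x}^o$ is $2s$-sparse,

$$
\begin{aligned}
\sqrt{1-\delta_{2s}}\,\|\mathbf{z}-\mathbf{x}^o\|_2\le\|A\mathbf{z}-\mathbf{b}\|_2
&\le\|A\mathbf{x}-\mathbf{b}\|_2+\|A\|_F\|\mathbf{x}-\mathbf{z}\|_2\\
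&\le\sqrt{2M}\,\big(\sqrt\lambda+\sigma_s(\mathbf{x})_2\big).
\end{aligned}
$$

Together with $\|\mathbf{x}-\mathbf{x}^o\|_2\le\sigma_s(\mathbf{x})_2+\|\mathbf{z}-\mathbf{x}^o\|_2$, this proves (2.2).

If $\epsilon_*>0$, the algorithm never stops, and the third term gives $\mathbf{g}_i^\top H_i^{-1}\mathbf{g}_i\to0$. By continuity, $\mathbf{g}^\top H^{-1}\mathbf{g}$ vanishes at $(\mathbf{x}^*,\epsilon_*)$ for every limit point $\mathbf{x}^*$. Since $H$ is positive definite there, $\mathbf{g}(\mathbf{x}^*,\epsilon_*)=0$. This proves (i).

If $\epsilon_*=0$, then $\epsilon_k=\alpha\,r(\mathbf{x}^{(k)})_{s+1}$ for infinitely many $k$, since this equality holds whenever $\epsilon_k<\epsilon_{k-1}$ or $\epsilon_k=0$. A limit point $\mathbf{x}^*$ along these indices has $r(\mathbf{x}^*)_{s+1}=0$. It is therefore $s$-sparse, and (2.2) gives (ii). $\square$

## 3. Unconstrained $\ell_q$ minimization for low-rank matrices

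Let $\mathcal{A}:\mathbb{R}^{m\times n}\to\mathbb{R}^p$ be linear, with adjoint $\mathcal{A}^*$ and operator norm $\|\mathcal{A}\|$, and let $1\le K<n\le m$. We write $\sigma_i(X)$ for the $i$th largest singular value of $X$, and $e_K(X)$ for its Frobenius distance to the closed set of matrices of rank at most $K$. The objective is now

$$
\mathcal{L}(X,\epsilon)=\operatorname{tr}\big((X^\top X+\epsilon^2I)^{q/2}\big)+\frac1{2\lambda}\|\mathcal{A}(X)-\mathbf{b}\|_2^2 .
$$

For $\epsilon>0$, put $W=(X^\top X+\epsilon^2I)^{q/2-1}$ and

$$
\mathcal{H}_{X,\epsilon}(Z)=qZW+\frac1\lambda\mathcal{A}^*\mathcal{A}(Z),\qquad B=\frac1\lambda\mathcal{A}^*(\mathbf{b}).
$$

The operator $\mathcal{H}_{X,\epsilon}$ is self-adjoint and positive definite, and it depends continuously on $(X,\epsilon)$. The first-order optimality condition is

$$
G(X,\epsilon):=\mathcal{H}_{X,\epsilon}(X)-B=0. \tag{3.1}
$$

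---

**ALGORITHM 3.1** (IRucLq-M [5]).

**Input:** $\mathcal{A}$, $\mathbf{b}$, $K$, and parameters $\lambda>0$, $q\in(0,1]$, $\alpha\in(0,1)$.

Take $\epsilon_0>0$ and any $X^{(0)}$ with $\mathcal{A}(X^{(0)})=\mathbf{b}$.

**For** $k=0,1,2,\dots$, as long as $\epsilon_k>0$, set

$$
X^{(k+1)}=\mathcal{H}_{X^{(k)},\epsilon_k}^{-1}(B),\qquad
\epsilon_{k+1}=\min\{\epsilon_k,\ \alpha\,\sigma_{K+1}(X^{(k+1)})\}.
$$

---

We keep the stopping convention of section 2 and write $\epsilon_*=\lim_k\epsilon_k$.

**3.1. Convergence and error bounds for Algorithm 3.1.** The next statement contains [5, Theorems 3.1 and 3.6]. Set $M_0=\mathcal{L}(X^{(0)},\epsilon_0)$, which does not depend on $\lambda$.

**THEOREM 3.1.** *The sequence $\{X^{(k)}\}$ of Algorithm 3.1 is bounded. If $\epsilon_*>0$, every limit point satisfies (3.1) with $\epsilon=\epsilon_*$. If $\epsilon_*=0$, some limit point has rank at most $K$.*

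*Suppose in addition that $\mathcal{A}(X^o)=\mathbf{b}$ with $\operatorname{rank}X^o\le K$, and that for some $\delta_{2K}<1$ we have $\|\mathcal{A}(Z)\|_2^2\ge(1-\delta_{2K})\|Z\|_F^2$ whenever $\operatorname{rank}Z\le2K$. Then every iterate and every limit point $X$ satisfies*

$$
\|X-X^o\|_F\le\sqrt{\frac{2M_0\lambda}{1-\delta_{2K}}}+\Big(1+\frac{\|\mathcal{A}\|}{\sqrt{1-\delta_{2K}}}\Big)e_K(X). \tag{3.2}
$$

*The last term vanishes when $\operatorname{rank}X\le K$.*

The only additional ingredient is the trace form of (2.3).

**LEMMA 3.2** (Klein's inequality). *For symmetric positive definite $n\times n$ matrices $P$ and $R$,*

$$
\operatorname{tr}(P^{q/2})-\operatorname{tr}(R^{q/2})\le\frac q2\operatorname{tr}\big(R^{q/2-1}(P-R)\big).
$$

*Proof.* Let $\{\mathbf{u}_i\}$ and $\{\mathbf{v}_j\}$ be orthonormal eigenbases of $P$ and $R$, with eigenvalues $\mu_i$ and $\nu_j$. For any real functions $f$ and $h$ on $(0,\infty)$,

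$$
\operatorname{tr}\big(f(P)h(R)\big)=\sum_{i,j}f(\mu_i)h(\nu_j)(\mathbf{u}_i^\top\mathbf{v}_j)^2 .
$$

Take $u=\mu_i$ and $v=\nu_j$ in (2.3), multiply by $(\mathbf{u}_i^\top\mathbf{v}_j)^2$, and sum over $i$ and $j$. $\square$

*Proof of Theorem 3.1.* Fix $X$ and $\epsilon>0$, and write $\mathcal{H}=\mathcal{H}_{X,\epsilon}$, $G=G(X,\epsilon)$, and $Y=\mathcal{H}^{-1}(B)$. Apply Lemma 3.2 with $P=Y^\top Y+\epsilon^2I$ and $R=X^\top X+\epsilon^2I$. As in (2.4),

$$
\begin{aligned}
2\mathcal{L}(Y,\epsilon)-2\mathcal{L}(X,\epsilon)
&\le\langle Y,\mathcal{H}(Y)\rangle-\langle X,\mathcal{H}(X)\rangle-2\langle B,Y-X\rangle\\
&=-\langle G,\mathcal{H}^{-1}(G)\rangle .
\end{aligned}
$$

Let $\mathcal{H}_i$ and $G_i$ be the values at $(X^{(i)},\epsilon_i)$. Since lowering $\epsilon$ does not increase $\mathcal{L}$, summing over $k$ steps yields

$$
\sum_{j=1}^n\sigma_j(X^{(k)})^q+\frac1{2\lambda}\|\mathcal{A}(X^{(k)})-\mathbf{b}\|_2^2+\frac12\sum_{i<k}\langle G_i,\mathcal{H}_i^{-1}(G_i)\rangle\le M_0. \tag{3.3}
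$$

The first term bounds the iterates. If $\epsilon_*>0$, the summands of the third term tend to zero, so continuity and positive definiteness give $G(X^*,\epsilon_*)=0$ at every limit point $X^*$. If $\epsilon_*=0$, then $\epsilon_k=\alpha\,\sigma_{K+1}(X^{(k)})$ for infinitely many $k$, and a limit point along these indices has rank at most $K$.

Finally, let $X$ be an iterate or a limit point, and let $Z$ be a nearest matrix of rank at most $K$. Since $\operatorname{rank}(Z-X^o)\le2K$, the second term of (3.3) gives

$$
\sqrt{1-\delta_{2K}}\,\|Z-X^o\|_F\le\|\mathcal{A}(Z)-\mathbf{b}\|_2\le\sqrt{2M_0\lambda}+\|\mathcal{A}\|\,e_K(X).
$$

Now (3.2) follows from $\|X-X^o\|_F\le e_K(X)+\|Z-X^o\|_F$. $\square$
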